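# A Short Convergence Proof for Conflict-Averse Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Conflict-Averse Gradient descent (CAGrad) trains one model on several tasks by choosing, near the gradient of the average loss, the update that best serves the worst-off task. Liu, Liu, Jin, Stone and Liu showed that its fixed points are Pareto-stationary and that, for a relative radius $c<1$, the squared gradient norms of the average loss are summable. Their analysis combines Lagrangian duality, the descent lemma and a polarization identity. We prove the same theorem, with the same constant and step sizes, without invoking any of these. The bound follows by comparing two values of one function, whose derivative has a known sign. The fixed-point statement holds for both formulations of CAGrad, including at points where the published update formula is undefined. Rescaling the step then gives the optimal constant for every step size below $2/((1+c)H)$, where $H$ is the smoothness constant.

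## 1 Introduction

In multi-task learning, several losses depend on one parameter vector, and a step that lowers their average may raise one of them. CAGrad [10] addresses this by searching a ball around the average gradient for the direction with the best worst-case improvement. The main theorem of [10] says that this freedom does not spoil convergence as long as the ball excludes the origin.

However, the usual proof moves between two descriptions of a step. The algorithm controls a *distance*, while the descent lemma bounds the loss through an *inner product*. Most of the calculation converts one into the other. A separate duality argument connects the optimization problem that defines CAGrad with the formula that implements it.

We work with distances from the start. Let $z$ be the point that gradient descent would reach from the current iterate. A CAGrad step shrinks the distance to $z$ by a factor of at most $c$. We show directly that the loss falls by at least $1/(2\alpha)$ times the reduction in squared distance to $z$, where $\alpha$ is the step size. Summing over the steps gives the bound.

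The earlier proofs are already short, and the tools used here are classical (see Sec. 4). The contribution is a proof with fewer steps that relies on no lemma beyond the Cauchy–Schwarz inequality and elementary calculus.

## 2 Background

We first recall the algorithm and then describe the existing arguments.

### 2.1 Multi-task Learning and CAGrad

Let $L_1,\dots,L_K:\mathbb R^m\to\mathbb R$ be differentiable task losses, and let $L_0$ be a differentiable main objective. Usually $L_0=\frac1K\sum_{i=1}^K L_i$, but we do not need this. At a point $\theta$, write $g_i=\nabla L_i(\theta)$. For $w$ in the probability simplex $\mathcal W$ on $[K]=\{1,\dots,K\}$, write $g_w=\sum_{i=1}^K w_ig_i$.

Given $c\ge0$ and $\alpha>0$, CAGrad moves from $\theta$ to $\theta'=\theta-\alpha d$. Liu et al. describe $d$ in two ways.

**Primal form.** The vector $d$ is a solution of

$$
\max_{d\in\mathbb R^m}\ \min_{i\in[K]}\langle g_i,d\rangle\qquad\text{s.t.}\qquad \|d-g_0\|\le c\|g_0\|. \tag{1}
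$$

**Dual form** (Algorithm 1 of [10]). Choose $w\in\mathcal W$ minimizing $F(w)=\langle g_w,g_0\rangle+c\|g_0\|\|g_w\|$, and set

$$
d=g_0+\lambda g_w,\qquad \lambda=c\|g_0\|/\|g_w\|. \tag{2}
$$

Formula (2) is undefined when $g_w=0$. In that case we allow any $d$ in the ball of (1). By inspection, both forms satisfy

$$
\|d-g_0\|\le c\|g_0\|. \tag{3}
$$

### 2.2 Prior Proofs and Their Ingredients

The proof in [10] starts from the descent lemma for a function with $H$-Lipschitz gradient,

$$
L_0(\theta')-L_0(\theta)\le-\alpha\langle g_0,d\rangle+\tfrac{H\alpha^2}{2}\|d\|^2,
$$

which is itself obtained by integrating a gradient estimate along the step. The proof then replaces $H\alpha^2$ by $\alpha$, rewrites the inner product by polarization, cancels $\|d\|^2$, applies (3) and sums. Hoang et al. [7] do the conversion in the other direction, expanding (3) into $2\langle g_0,d\rangle\ge\|d\|^2+(1-c^2)\|g_0\|^2$. These are the shortest earlier arguments that we know.

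For fixed points, [10] derives (2) from (1) by strong duality and reads Pareto stationarity from (2). That last step takes one line, and we keep it for the dual form. The duality argument is unnecessary for either form.

## 3 Method

Sec. 3.1 explains the argument, Sec. 3.2 states the theorem, and Sec. 3.3 treats other step sizes.

### 3.1 Distance to the Gradient Step

Let $G(x)=x-\alpha\nabla L_0(x)$ be the gradient descent map, and let $z=G(\theta)$. Multiplying (3) by $\alpha$ gives

$$
\|\theta'-z\|\le c\,\|\theta-z\|.
$$

This suggests comparing the loss with a paraboloid centered at $z$. The difference

$$
\Phi(x)=\tfrac12\|x-z\|^2-\alpha L_0(x)
$$

has gradient $G(x)-G(\theta)$. When $\alpha H\le1$, this gradient never has a component pointing back toward $\theta$, so $\theta$ minimizes $\Phi$. The inequality $\Phi(\theta)\le\Phi(\theta')$ involves only the two losses and the two distances above, and (3) applies to it directly.

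### 3.2 Convergence Analysis

**Definition 3.1 (Pareto-stationary and fixed points).** A point $\theta$ is *Pareto-stationary* for $(L_0,\dots,L_K)$ if $0$ is a convex combination of $g_0,\dots,g_K$. It is a *fixed point* of CAGrad if $d=0$ is a permitted update at $\theta$.

**Theorem 3.2 (Convergence of CAGrad; Liu et al. [10]).** *Let $L_0,\dots,L_K$ be differentiable on $\mathbb R^m$. Suppose that $\nabla L_0$ is $H$-Lipschitz and that $L_0^*=\inf L_0>-\infty$. Fix $\alpha>0$ with $\alpha H\le1$. Then the following hold for either form of CAGrad.*

*1) For every $c\ge0$, and in particular for $c\ge1$, each fixed point is Pareto-stationary for $(L_0,\dots,L_K)$.*

*2) For $0\le c<1$ and every $T\ge0$, the iterates satisfy*

$$
\sum_{t=0}^{T}\|\nabla L_0(\theta_t)\|^2\le\frac{2\,(L_0(\theta_0)-L_0^*)}{\alpha(1-c^2)}.
$$

The theorem in [10] is stated for the dual form, and Appendix A.1 contains its entire proof. Appendix A.2 adds the fixed points of the primal form. The Lipschitz conditions on $\nabla L_1,\dots,\nabla L_K$ assumed in [10] are not needed. Part 2 implies $\nabla L_0(\theta_t)\to0$, so every accumulation point of the iterates is stationary for $L_0$.

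| Step | Proof in [10] | Proof here |
|---|---|---|
| Using smoothness | descent lemma, then $H\alpha^2\le\alpha$ | sign of one derivative |
| Using the constraint | polarization, cancellation, substitution | substitution |
| Fixed points of (2) | read off from the formula | the same, with $g_w=0$ included |
| Fixed points of (1) | Lagrangian, Slater's condition, min–max exchange, two eliminations | one comparison vector |

*Table 1: The steps of the two proofs. Both finish part 2 with a telescoping sum.*

### 3.3 Other Step Sizes

The proof of part 2 uses nothing about $d$ except (3). A change of step size can therefore be absorbed into the radius of the ball.

**Corollary 3.3.** *Let the losses be as in Theorem 3.2, with $H>0$. Let $0\le c<1$ and $0<\alpha<2/((1+c)H)$, and put $\rho=|1-\alpha H|+c\alpha H$. Then $\rho<1$, and both forms of CAGrad satisfy*

$$
\sum_{t=0}^{\infty}\|\nabla L_0(\theta_t)\|^2\le\frac{2H\,(L_0(\theta_0)-L_0^*)}{1-\rho^2}. \tag{4}
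$$

The proof is in Appendix A.3. At $\alpha=1/H$, this is the bound of Theorem 3.2.

## 4 Related Work

**Inexact Gradient Descent.** Condition (3) is the classical model of a gradient with relative error [11]. Part 2 of Theorem 3.2 is also the noise-free case of an earlier bound of Ajalloeian and Stich [1, Sec. 4.2], who take the descent inequality as their smoothness assumption. A one-step estimate in terms of $\|d-g_0\|^2$ appears in the analysis of PAGE [9]. Vernimmen and Glineur [13] study worst cases for relative error on convex functions, where the threshold $2/((1+c)H)$ also arises.

**Quadratic Upper Bounds.** Centering a quadratic upper bound at the gradient step is standard for proximal methods [3]. Bauschke, Bolte and Teboulle [2] build on the fact that the descent lemma expresses the convexity of $\frac H2\|x\|^2-L_0(x)$. Our function $\Phi$ combines these two ideas. When expanded, $\Phi(\theta)\le\Phi(\theta')$ is the descent inequality with constant $1/\alpha$, so the inequality itself is not new. The saving comes from proving it directly in the form in which it is used.

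**Multi-objective Optimization.** The shortest vector in the convex hull of the gradients, and its variational inequality, are the basis of multiple-gradient descent [5, 6]. We use that vector as a competitor in (1). Quinton and Rey [12] note that $0$ is feasible in (1) when $c\ge1$, so that CAGrad then conflicts with no task. Hu, Ho and Yu [8] use this property in a general framework to obtain a rate of convergence to Pareto stationarity, which goes beyond the fixed-point statement treated here. Chen et al. [4] analyze a clipped variant of CAGrad. The constant in (4) can also be extracted from their expression for the decrease per step.

## 5 Examples

We use one family of losses to answer two questions.

**Question (1)** Can the constants in Theorem 3.2 or Corollary 3.3 be lowered? (Not in the corollary, and not in the theorem at $\alpha=1/H$.)

**Question (2)** Does the case $g_w=0$ occur at fixed points? (Yes.)

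Take $m=1$, $K=2$, $H>0$ and $\theta_0=1$, with

$$
L_1(x)=\tfrac H2x^2+bx,\qquad L_2(x)=\tfrac H2x^2-bx,\qquad L_0(x)=\tfrac H2x^2.
$$

### 5.1 Sharpness of the Constant

Let $c$, $\alpha$ and $\rho$ be as in Corollary 3.3.

If $\alpha H\ge1$, take $b=0$. All the gradients coincide, so both forms give $d=(1+c)g_0$. Hence $\theta_{t+1}=-\rho\theta_t$.

If $\alpha H<1$, take $b=2H$. For $0<\theta\le1$ we have $g_2<0<g_0<g_1$. Every feasible $d$ in (1) is positive, so the objective equals $g_2d$ and is largest at $d=(1-c)g_0$. In the dual form, $F=g_0(g_w+c|g_w|)$ is strictly increasing in $g_w$. Its minimizer has $g_w=g_2$ and gives the same $d$. Hence $\theta_{t+1}=\rho\theta_t$, and the iterates stay in $(0,1]$.

In both cases $\sum_{t\ge0}|L_0'(\theta_t)|^2=H^2/(1-\rho^2)$ and $L_0(\theta_0)-L_0^*=H/2$. Thus (4) holds with equality.

### 5.2 A Degenerate Fixed Point

Take $b=2H$, $\theta=1$ and $c>1$, so that $(g_0,g_1,g_2)=(H,3H,-H)$. The objective of (1) is $\min(3Hd,-Hd)$, and its unique maximizer $d=0$ is feasible. Hence $\theta$ is a fixed point. Meanwhile $F=H(g_w+c|g_w|)$ is minimized only at $g_w=0$, where (2) is undefined.

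This is not special to the example. Whenever (2) is defined, it gives $\|d-g_0\|=c\|g_0\|$. For $c>1$, it can therefore return $d=0$ only if $g_0=0$.

## 6 Conclusion

The convergence bound for CAGrad follows from two facts: each step contracts toward the gradient descent point, and the gradient descent map is monotone. The fixed-point statement needs neither smoothness nor duality. Since the bound depends only on (3), it also covers the task-subsampled variant of [10] and any inexact solver that returns a feasible direction.

## A Proof Details

### A.1 Proof of Theorem 3.2

*Part 2, either form.* Let $G(x)=x-\alpha\nabla L_0(x)$. For a step from $\theta$ to $\theta'$, put

$$
z=G(\theta),\qquad \Phi(x)=\tfrac12\|x-z\|^2-\alpha L_0(x).
$$

Then $\nabla\Phi(x)=G(x)-G(\theta)$, so Cauchy–Schwarz and the Lipschitz condition give

$$
\langle\nabla\Phi(x),\,x-\theta\rangle\ \ge\ (1-\alpha H)\|x-\theta\|^2\ \ge\ 0\qquad\text{for all }x.
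$$

Thus $\Phi$ is nondecreasing along every ray from $\theta$, and $\Phi(\theta)\le\Phi(\theta')$. Since $\theta-z=\alpha g_0$ and $\theta'-z=\alpha(g_0-d)$, this inequality and (3) give

$$
L_0(\theta)-L_0(\theta')\ \ge\ \frac\alpha2\left(\|g_0\|^2-\|g_0-d\|^2\right)\ \ge\ \frac{\alpha(1-c^2)}2\,\|g_0\|^2.
$$

Sum over the steps $t=0,\dots,T$. The left sides add up to $L_0(\theta_0)-L_0(\theta_{T+1})\le L_0(\theta_0)-L_0^*$.

*Part 1, dual form.* Let $\theta$ be a fixed point. If $g_w=0$, then $g_w$ is a vanishing convex combination of the gradients. Otherwise, as in [10], the vector $(g_0+\lambda g_w)/(1+\lambda)=d/(1+\lambda)=0$ is one. $\square$

### A.2 Fixed Points of the Primal Form

Suppose that $d=0$ solves (1). Let $v$ be the shortest vector in the convex hull of $g_0,\dots,g_K$. For each $i$, the function $s\mapsto\|v+s(g_i-v)\|^2$ on $[0,1]$ is smallest at $s=0$. Its derivative there is nonnegative, so

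$$
\langle g_i,v\rangle\ge\|v\|^2\qquad(i=0,\dots,K).
$$

The case $i=0$ gives $\|v-g_0\|^2\le\|g_0\|^2-\|v\|^2$. Thus $v$ is at least as close to $g_0$ as the feasible point $0$, and is feasible too. The optimality of $0$ now gives

$$
0\ \ge\ \min_{i\in[K]}\langle g_i,v\rangle\ \ge\ \|v\|^2.
$$

Hence $v=0$, and $\theta$ is Pareto-stationary. $\square$

### A.3 Proof of Corollary 3.3

Put $h=\alpha H$. If $h\le1$, then $\rho=1-h(1-c)<1$. If $h>1$, then $\rho=h(1+c)-1<1$. Each update can be written as $\theta'=\theta-\frac1H(hd)$, where

$$
\|hd-g_0\|\le h\|d-g_0\|+|h-1|\,\|g_0\|\le\rho\|g_0\|.
$$

So the proof of part 2 in Appendix A.1 applies with $(1/H,\ hd,\ \rho)$ in place of $(\alpha,\ d,\ c)$. Letting $T\to\infty$ gives (4). $\square$
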